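# Simpler Algorithm for Truth Discovery via Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract** Truth discovery asks for a consensus among $n$ conflicting reports in $\mathbb{R}^d$, together with a reliability weight for each report. Huang, Ding and Xu showed that a $(1+\epsilon)$-approximation can be found with constant probability in $O(dn^2(\log n+\log d))$ time, whatever the spread ratio of the input. We give a short, self-contained proof of their theorem. The key observation is that, once the weights are eliminated, the objective function is convex for every $n\ge 8$. It then suffices to take $\lceil 2/\epsilon\rceil$ gradient steps from each input point, and inputs with $n\le7$ are solved by enumeration. The algorithm is deterministic, uses no data structure, and runs in $O(dn^2/\epsilon+d/\epsilon^6)$ time. A single random starting point gives linear time for fixed $\epsilon$, with constant success probability.

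**Keywords** Geometric optimization · Truth discovery · Convexity · High dimensions

## 1 Introduction

When several sources describe the same object, their reports usually disagree, and nothing tells us in advance which sources deserve trust. A plain average can be spoiled by a few bad reports. Truth discovery therefore estimates the answer and the reliability of each source at the same time. In the standard geometric model, a report is a point and its reliability is a weight.

**Definition 1** (Truth Discovery [5]). Given points $P=\{p_1,\dots,p_n\}$ in $\mathbb{R}^d$, not necessarily distinct, choose a truth vector $x\in\mathbb{R}^d$ and weights $w_1,\dots,w_n$ to minimize

$$Q_w(x)=\sum_{i=1}^n w_i\|x-p_i\|^2\qquad\text{subject to}\qquad\sum_{i=1}^n e^{-w_i}=1. \tag{1}$$

We write $\mathrm{OPT}$ for the infimum.

Li et al. [5] approach (1) by updating the weights and the truth vector alternately. The first approximation guarantee is due to Ding, Gao and Xu [1]. They obtain a $(1+\epsilon)$-approximation in $O(dn^2+(n\Delta)^\sigma nd)$ time, where $\Delta$ is the spread ratio of $P$ and $\epsilon,\sigma>0$ are constants. Huang, Ding and Xu [3] removed the dependence on $\Delta$. Their main theorem gives, for constant $\epsilon$ and with constant probability, a $(1+\epsilon)$-approximation in $O(dn^2(\log n+\log d))$ time and $O(dn(\log n+\log d))$ space.

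The proof in [3] is the only one we know of. It builds a hierarchically well-separated tree, and from it a *range cover*, which lists possible situations of the truth vector. In each situation it estimates some of the weights, groups the remaining points by a log-partition, samples the group means, and applies the simplex lemma of [1] twice.

In this paper we replace these steps by the computation of one second derivative. Let $F(x)$ be the cost of $x$ under the best weights for $x$. Along any line, away from the input points,

$$F''\ \ge\ 2n\ln n-4n,$$

so $F$ is convex when $n\ge 8$. A gradient method whose step does not depend on the scale of the input then reaches relative error $\epsilon$ in $\lceil2/\epsilon\rceil$ steps from one of the input points. This proves the theorem of [3] in a stronger form (Theorem 2): there is no randomness, there are no logarithmic factors, and the dependence on $1/\epsilon$ is polynomial. The proof is complete at the end of Section 3.1. Section 3.2 is an independent addition that reduces the time to linear. Throughout, real arithmetic and logarithms have unit cost, as they do when the objective is evaluated in [3].

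**Related Techniques:** We have not found the convexity of $F$ in the literature. The other ingredients of the main proof are known or are small variations on known ideas, and we prove all of them here. The formula for the best weights is from [5]. The bound $n\ln n$ on the total weight is from [1], and it serves in [3] to bound a sample size. Both [1] and [3] measure the error by the distance to a weighted mean, as we do in (4). Lemma 2 is the sampling argument of Maurey [8] and of Inaba, Katoh and Imai [4].

Our step size is a variant of Polyak's [9]; see [7] for a recent account. Inequality (2) is essentially the one that Goujaud, Taylor and Dieuleveut [2, Theorem 2.6] give for convex functions with a quadratic upper bound. Gradient methods with relative error guarantees, under different assumptions, are studied in [6].

## 2 Relative Descent

This section describes the gradient method, which is not specific to truth discovery. It applies to any convex function that lies below a paraboloid.

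**Assumption 1** *The function $F:\mathbb{R}^d\to[0,\infty)$ is convex and differentiable, and there are $m\in\mathbb{R}^d$, $c\ge0$ and $W>0$ such that $F(y)\le c+W\|y-m\|^2$ for all $y$.*

The algorithm is not given $m$, $c$ or $W$. Polyak's step uses the gap between $F(x)$ and the optimal value. We use $\epsilon F(x)$ in its place, since the gap is at least half of this until we have succeeded.

---

**Algorithm 1** Descent$(x_0,\epsilon,k)$

**Input:** A starting point $x_0$, a number $0<\epsilon<1$, an integer $k\ge1$.
**Output:** The point among $x_0,\dots,x_k$ with the smallest value of $F$.

For $j=0,\dots,k-1$, compute $g=\nabla F(x_j)$ and set

$$x_{j+1}=x_j-\frac{\epsilon F(x_j)}{\|g\|^2}\,g\qquad(x_{j+1}=x_j\text{ if }g=0).$$

---

**Theorem 1** *If Assumption 1 holds and $W\|x_0-m\|^2\le k\epsilon c/2$, then Descent$(x_0,\epsilon,k)$ returns a point of value at most $(1+\epsilon)c$.*

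*Proof* Suppose that every iterate $x$ has $F(x)>(1+\epsilon)c$. Then $F(x)-c\ge\epsilon F(x)/2>0$. Let $g=\nabla F(x)$. At the point $y=m+g/(2W)$, convexity bounds $F$ from below and the paraboloid bounds it from above:

$$F(x)+\langle g,m-x\rangle+\frac{\|g\|^2}{2W}\ \le\ F(y)\ \le\ c+\frac{\|g\|^2}{4W}.$$

Hence

$$\langle g,x-m\rangle\ \ge\ F(x)-c+\frac{\|g\|^2}{4W}\ \ge\ \frac{\epsilon F(x)}2+\frac{\|g\|^2}{4W}. \tag{2}$$

In particular $g\neq0$. The next iterate is $x-tg$ with $t\|g\|^2=\epsilon F(x)$, so (2) gives

$$\|x-tg-m\|^2=\|x-m\|^2-2t\langle g,x-m\rangle+t\epsilon F(x)\ \le\ \|x-m\|^2-\frac{\epsilon F(x)}{2W}.$$

Thus each step lowers $W\|x-m\|^2$ by more than $\epsilon c/2$. After $k$ steps this quantity is negative, a contradiction. □

## 3 Solving Truth Discovery with Relative Descent

Fix $0<\epsilon<1$. If all input points coincide, that point is optimal, so assume that they do not. Define

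$$a_i(x)=\|x-p_i\|^2,\qquad S(x)=\sum_i a_i(x)>0,\qquad F(x)=\sum_i a_i\ln\frac{S}{a_i}, \tag{3}$$

where a term with $a_i=0$ is zero. Call $w\in\mathbb{R}^n$ *admissible* if $\sum_i e^{-w_i}\le1$. Admissible weights are positive, because $n\ge2$. The first lemma eliminates the weights.

**Lemma 1** *For every $x$ and every admissible $w$, we have $F(x)\le Q_w(x)$. Conversely, for any $\delta>0$, the weights $w_i=\ln\frac{S+n\delta}{a_i+\delta}$ satisfy the constraint in (1) and give $Q_w(x)\le F(x)+n\delta$.*

*Proof* Since $\ln z\le z-1$,

$$F(x)-Q_w(x)=\sum_{a_i>0}a_i\ln\frac{Se^{-w_i}}{a_i}\le\sum_{a_i>0}\left(Se^{-w_i}-a_i\right)\le0.$$

For the converse, the constraint is immediate, and $w_i\le\ln(S/a_i)+n\delta/S$ whenever $a_i>0$. Multiply by $a_i$ and sum. □

So $\mathrm{OPT}=\inf F$, and our task is to find $x$ with $F(x)\le(1+\epsilon)\mathrm{OPT}$. The weights $\ln(S/a_i)$ then have cost exactly $F(x)$. (As in [3], a source located at $x$ gets infinite weight and contributes zero. If finite weights are wanted, take $\delta=\epsilon F(x)/n$ in Lemma 1 and rescale $\epsilon$. The only exception is $F(x)=0$, where $x$ is optimal and no finite weights attain the infimum.)

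For an admissible $w$, let $W=\sum_iw_i$ be its total weight, $m=\sum_iw_ip_i/W$ its mean, and $c=Q_w(m)$ its cost. Lemma 1 and an expansion of the squares around $m$ give

$$F(y)\ \le\ Q_w(y)\ =\ c+W\|y-m\|^2\qquad\text{for all }y. \tag{4}$$

The infimum of $c$ over all admissible $w$ is $\mathrm{OPT}$. It is therefore enough to show that our output has value at most $(1+\epsilon)c$ for each admissible $w$.

The next lemma takes care of small inputs.

**Lemma 2** *For every admissible $w$ and every integer $k\ge1/\epsilon$, some average $y$ of $k$ points of $P$, with repetitions allowed, has $F(y)\le(1+\epsilon)c$.*

*Proof* Draw $k$ points independently, taking $p_i$ with probability $w_i/W$. Each draw has mean $m$ and expected squared distance $c/W$ from $m$. Their average $y$ therefore has $\mathbb{E}\|y-m\|^2=c/(kW)$. By (4), $\mathbb{E}F(y)\le(1+1/k)c$. □

For all other inputs we use the following lemma, which is proved in Section 3.1.

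**Lemma 3** *The function $F$ is continuously differentiable, with*

$$\nabla F(x)=2\sum_{a_i>0}\ln\frac{S}{a_i}\,(x-p_i). \tag{5}$$

*If $n\ge8$, then $F$ is convex.*

With $k=\lceil2/\epsilon\rceil$, the whole algorithm is as follows.

1. If $n\le7$, evaluate $F$ at all averages of $k$ points of $P$, and return the best one.
2. If $n\ge8$, run Descent$(p,\epsilon,k)$ from every $p\in P$, and return the best result.

To check correctness, fix an admissible $w$. In Step 1, the output has value at most $(1+\epsilon)c$ by Lemma 2. In Step 2, Assumption 1 holds by Lemma 3 and (4). The input point $p$ nearest to $m$ satisfies

$$W\|p-m\|^2\le\sum_iw_i\|p_i-m\|^2=c\le k\epsilon c/2,$$

so by Theorem 1 the run from $p$ reaches value at most $(1+\epsilon)c$.

By (3) and (5), one evaluation of $F$ and $\nabla F$ takes $O(dn)$ time. An average in Step 1 is given by $n\le7$ multiplicities that sum to $k$. There are at most $(k+1)^6$ of these averages, and each takes $O(d)$ time. Step 2 makes $O(nk)$ evaluations. Only the current and the best candidate need to be stored. This gives the main theorem.

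**Theorem 2** *For any $n$ points in $\mathbb{R}^d$ and any $0<\epsilon<1$, a $(1+\epsilon)$-approximate solution of the truth discovery problem can be computed deterministically in $O(dn^2/\epsilon+d/\epsilon^6)$ time and $O(dn)$ space. For constant $\epsilon$, the time is $O(dn^2)$.*

### 3.1 Proving Convexity

*Proof of Lemma 3* Write $F=S\ln S-\sum_ia_i\ln a_i$. The first term is smooth because $S>0$. The function $u\mapsto\|u\|^2\ln\|u\|^2$, with value $0$ at the origin, is continuously differentiable: its gradient is $2(1+\ln\|u\|^2)u$ for $u\ne0$, and $0$ for $u=0$. So $F$ is continuously differentiable, and collecting terms gives (5).

Now restrict all functions to a line $x+tu$ with $\|u\|=1$, and let primes denote derivatives in $t$. We have $a_i'=2\langle x+tu-p_i,u\rangle$, so

$$a_i''=2\qquad\text{and}\qquad(a_i')^2\le4a_i.$$

Except at the finitely many $t$ where the line meets $P$, we may differentiate $F'=\sum_ia_i'\ln(S/a_i)$ to get

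$$F''=2\sum_i\ln\frac S{a_i}+\frac{(S')^2}{S}-\sum_i\frac{(a_i')^2}{a_i}. \tag{6}$$

The numbers $a_i/S$ sum to $1$, so their product is at most $n^{-n}$ by the AM–GM inequality. Hence the first sum in (6) is at least $n\ln n$. The middle term is nonnegative, and the last sum is at most $4n$. For $n\ge8>e^2$ we conclude that

$$F''\ge2n\ln n-4n>0.$$

Since $F'$ is continuous also at the exceptional values of $t$, it is increasing on the whole line. So $F$ is convex. □

The threshold $8$ cannot be lowered. On the real line, place four points at $3$ and three points at $-4$. Then (6) gives $F''(0)=8\ln(84/9)+6\ln(84/16)-28\approx-0.18$.

### 3.2 Starting from a Random Point

This subsection is not needed for Theorem 2. The quadratic running time comes only from trying all $n$ starting points. We show that, with slightly longer runs, a quarter of the starting points succeed. The idea is to cap the largest weights, which flattens the paraboloid in (4).

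**Theorem 3** *With probability at least $1/4$, a $(1+\epsilon)$-approximate solution can be computed in $O(dn\,\epsilon^{-1}\log(2/\epsilon)+d/\epsilon^6)$ time and $O(dn)$ space.*

*Proof* For $n\le7$, use Step 1 above. For $n\ge8$, let $L=1+\ln(8/\epsilon)$ and $k=\lceil8L/\epsilon\rceil$, and run Descent$(p_i,\epsilon,k)$ for one uniformly random index $i$.

Fix an admissible $w$ with cost $c$, and let $\mu$ be a median of its entries. At most two weights are below $1$, since $3/e>1$. So at least $n/2-2\ge n/4$ weights lie in $[1,\mu]$, and in particular $\mu\ge1$. Each of these weights satisfies

$$e^{-w_i}-e^{-(1+\epsilon)w_i}\ge e^{-\mu}(1-e^{-\epsilon})\ge\epsilon e^{-\mu}/2.$$

Set $M=\mu+\ln(8/\epsilon)$ and $\tilde w_i=\min\{(1+\epsilon)w_i,M\}$. Then

$$\sum_ie^{-\tilde w_i}\le\sum_ie^{-(1+\epsilon)w_i}+ne^{-M}\le1-\frac{n\epsilon e^{-\mu}}8+ne^{-M}=1.$$

So $\tilde w$ is admissible. It has cost $\tilde c\le(1+\epsilon)c$ and total weight $\tilde W\le nM\le n\mu L$. Let $\tilde m$ be its mean.

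At least $n/2$ indices have $\tilde w_i\ge\mu$, and at most $n/4$ indices have $\tilde w_i\|p_i-\tilde m\|^2>4\tilde c/n$. Hence at least $n/4$ indices satisfy

$$\tilde W\|p_i-\tilde m\|^2\le nL\,\tilde w_i\|p_i-\tilde m\|^2\le4L\tilde c\le k\epsilon\tilde c/2.$$

By Theorem 1, the runs from these points reach value at most $(1+\epsilon)^2c$. So the $\lceil n/4\rceil$-th smallest of the $n$ possible output values is at most $(1+\epsilon)^2c$. That value does not depend on $w$, so it is at most $(1+\epsilon)^2\mathrm{OPT}$. Replacing $\epsilon$ by $\epsilon/3$ finishes the proof. □

## References

1. Ding, H., Gao, J., Xu, J.: Finding global optimum for truth discovery: entropy based geometric variance. Proc. 32nd International Symposium on Computational Geometry (SoCG), LIPIcs 51, pp. 34:1–34:16 (2016).
2. Goujaud, B., Taylor, A., Dieuleveut, A.: Optimal first-order methods for convex functions with a quadratic upper bound. arXiv:2205.15033 (2022).
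3. Huang, Z., Ding, H., Xu, J.: A faster algorithm for truth discovery via range cover. Algorithmica 81 (2019).
4. Inaba, M., Katoh, N., Imai, H.: Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. Proc. 10th Annual Symposium on Computational Geometry, pp. 332–339 (1994).
5. Li, Q., Li, Y., Gao, J., Zhao, B., Fan, W., Han, J.: Resolving conflicts in heterogeneous data by truth discovery and source reliability estimation. Proc. ACM SIGMOD International Conference on Management of Data, pp. 1187–1198 (2014).
6. Nesterov, Y., Rodomanov, A.: Gradient methods for stochastic optimization in relative scale. arXiv:2301.08352 (2023).
7. Orabona, F., D'Orazio, R.: New perspectives on the Polyak stepsize: surrogate functions and negative results. arXiv:2505.20219 (2025).
8. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, exposé 5, École Polytechnique (1981).
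9. Polyak, B.T.: Minimization of unsmooth functionals. USSR Computational Mathematics and Mathematical Physics 9(3), pp. 14–29 (1969).
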